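\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{bm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Gin}{G^{\mathrm{in}}}
\newcommand{\Gout}{G^{\mathrm{out}}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\PM}{\phi_{\mathrm{PM}}}

\begin{document}

\title{A short stability proof for decentralized water-level balancing in linearized irrigation channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Strecker and Cantoni on the sequential design of decentralized PI controllers that balance water levels along an open channel. As in their analysis, each pool is described by proper transfer functions whose only unstable pole is the storage integrator. For any design order, and any stabilizing choices at earlier steps, the next SISO loop can be stabilized with any phase margin strictly between 0 and 90 degrees. The completed MIMO loop is stable, with zero static gain from the disturbances to the level-error differences. The proof consists of a sum of squares, a classical determinant identity, and a scalar estimate. For linearized subcritical Saint Venant pools in this class, convergence of the step responses in time is also verified.
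\end{abstract}

\section{Introduction}
An irrigation channel is a string of pools separated by adjustable gates. When the supply at the top cannot follow demand, the difference has to be absorbed by the pools, and it can exceed what any one of them is able to hold. Strecker and Cantoni~\cite{SC} spread this mismatch by having each gate equalize the water-level errors in its two adjacent pools. The resulting loops interact in both directions, so they are tuned one at a time, each with its predecessors already closed.

The main theorem of that work~\cite[Thm.~5]{SC} concerns linear pool models that are proper and stable except for one integrator. It states that a filtered PI compensator with a specified phase margin exists at every step, and that the final MIMO loop is stable and rejects constant disturbances. The original proof has three stages. The integrator gain of each partially closed loop is first computed by eliminating pools one after another~\cite[Lem.~2]{SC}. An induction then tracks the poles and zeros of all entries of two families of transfer matrices, with separate cases for open and closed loops. Finally, the local loops are treated by the Nyquist criterion.

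A simpler proof is given here under the same hypotheses. The residue of the plant at the origin is positive definite, because its quadratic form is a sum of squares. Each integrator gain is a Schur complement in this matrix, so it is positive and need not be computed. The entry-wise induction is replaced by one application of Cramer's rule. The Nyquist argument is replaced by taking the real part of the characteristic equation. The phase margin is met exactly, and the design order plays no role in the argument.

The tools are classical. Factoring the determinant of the return difference into scalar return differences is the basis of Mayne's sequential design method~\cite{Mayne}; see also~\cite{VT,HS}. Conditions on the static gain matrix and its principal submatrices are standard in decentralized integral control of stable plants~\cite{CM,CS}. Two-channel plants with poles at the origin are treated in~\cite{GO}, PID synthesis for unstable plants with delays in~\cite{GOO}, and PI balancing of ideal integrators, by passivity, in~\cite{WS}. The scalar lemma below combines the tuning formulae of~\cite{NF} with the idea of using passivity at low frequency and small gain at high frequency~\cite{GAL}. The contribution lies in assembling these ideas into a short proof. No result from these papers, or from~\cite{SC}, is invoked in it.

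Section~\ref{sec:model} sets out the model. The design procedure and the proof are in Section~\ref{sec:design}, and Section~\ref{sec:conclusions} concludes. The Appendix concerns the existence of the time-domain limit, which is taken for granted when the final value theorem is applied in~\cite{SC}.

\section{Channel modelling}\label{sec:model}
Throughout, transfer functions are meromorphic on a neighbourhood of $\Cp=\{s:\operatorname{Re}s\geq 0\}$ and real on the real axis. Such a function is \emph{stable} if it is bounded on $\Cp$. It is \emph{stable away from the origin} if it is bounded on $\{s\in\Cp:|s|\geq\epsilon\}$ for every $\epsilon>0$; i.e., it is proper and has no pole in $\Cp\setminus\{0\}$. The latter property is preserved by sums and products, and it amounts to stability when there is no pole at $s=0$. Both terms apply to matrices entry by entry.

\subsection{Frequency-domain models of the pools}
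Consider $N\geq2$ pools, with all signals measured as deviations from a steady state and zero initial conditions. Let $h_n$ be the downstream water level of pool $n$, $d_n$ its off-take, and $u_n$ the flow from pool $n$ to pool $n+1$. The flows $u_0=d_0$ and $u_N=d_{N+1}$ at the two ends of the channel are disturbances. In terms of Laplace transforms,
\begin{equation}\label{eq:pool}
\hat h_n=\Gin_n\hat u_{n-1}+\Gout_n(\hat u_n+\hat d_n),\quad n\in\{1,\ldots,N\}.
\end{equation}
The following is the model class of~\cite[Secs.~II-B and~VI]{SC}. It is a standing hypothesis here, as it is there.

\begin{assumption}\label{ass}
Each $\Gin_n$ and $\Gout_n$ is stable away from the origin, and for some storage capacity $c_n>0$,
\begin{equation}\label{eq:capacity}
\lim_{s\to0}s\,\Gin_n(s)=\frac1{c_n}=-\lim_{s\to0}s\,\Gout_n(s).
\end{equation}
\end{assumption}

The transfer functions used in~\cite{SC} come from linearizing the Saint Venant equations about a smooth subcritical steady state, as recalled in the Appendix. Pools modelled in this way are called \emph{Saint Venant pools}.

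\subsection{Interconnected model structure}
Gate $n\in\{1,\ldots,N-1\}$ measures the level-error difference $y_n=h_{n+1}-h_n$. With $\bm y=(y_1,\ldots,y_{N-1})$, $\bm u=(u_1,\ldots,u_{N-1})$, and $\bm d=(d_0,\ldots,d_{N+1})$, equation~\eqref{eq:pool} gives
\begin{equation}\label{eq:mimo}
\hat{\bm y}=\bm G\hat{\bm u}+\bm G^d\hat{\bm d},
\end{equation}
where $\bm G$ and $\bm G^d$ are stable away from the origin, and have at most a simple pole there. By~\eqref{eq:capacity}, the residue $\bm\Lambda=\lim_{s\to0}s\,\bm G(s)$ acts on $\bm z\in\mathbb R^{N-1}$ as
\[
(\bm\Lambda\bm z)_n=\frac{z_n-z_{n-1}}{c_n}+\frac{z_n-z_{n+1}}{c_{n+1}},\qquad z_0=z_N=0.
\]
Thus, $\bm\Lambda$ is symmetric, and
\begin{equation}\label{eq:squares}
\bm z^\top\bm\Lambda\bm z=\sum_{n=1}^N\frac{(z_n-z_{n-1})^2}{c_n}>0\quad\text{for }\bm z\neq\bm 0.
\end{equation}
In particular, all principal minors of $\bm\Lambda$ are positive.

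For constant $\bm d$, separating the principal part at $s=0$ splits the uncontrolled response as
\begin{equation}\label{eq:transient}
\bm G^d(s)\,\frac{\bm d}{s}=\frac{\bm\alpha}{s^2}+\frac{\bm\beta}{s}+\hat{\bm r}(s).
\end{equation}
The terms are a ramp, an offset, and the \emph{open-loop transient} $\bm r$.

\section{Decentralized control design}\label{sec:design}
\subsection{The sequential SISO design procedure}
The control law is $\hat{\bm u}=\bm C\hat{\bm y}$, where $\bm C=\operatorname{diag}(C_1,\ldots,C_{N-1})$. Each $C_n$ has the form
\begin{equation}\label{eq:PI}
C(s)=-K^p\Big(1+\frac1{T^Is}\Big)\frac1{1+T^Fs}
\end{equation}
with its own parameters $K^p,T^I,T^F>0$. Such a compensator \emph{stabilizes} a SISO plant $P$ if $(1-PC)^{-1}$ is stable. It does so with \emph{phase margin} $\PM$ if, in addition, $|PC|=1$ at exactly one positive frequency, and the phase of $-PC$ there is $-180+\PM$\,deg.

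The gates are treated in an order $\bm\nu=(\nu_1,\ldots,\nu_{N-1})$, which can be any permutation of $\{1,\ldots,N-1\}$. Let the subscript ``$\leq m$'' select the rows and columns $\nu_1,\ldots,\nu_m$ of a matrix, and write
\[
\bm G_{\leq m}=\begin{pmatrix}\bm G_{\leq m-1}&\bm p_m\\ \bm q_m&G_{\nu_m,\nu_m}\end{pmatrix}.
\]
The sensitivity matrix of the first $m$ loops is
\[
\bm S_m=(\bm I-\bm G_{\leq m}\bm C_{\leq m})^{-1}.
\]
This inverse exists for every tuning, by~\eqref{eq:origin} below. With the first $m-1$ loops closed and the others open, the transfer function from $\hat u_{\nu_m}$ to $\hat y_{\nu_m}$ is
\begin{equation}\label{eq:Gm}
G^{[m]}=G_{\nu_m,\nu_m}+\bm q_m\bm C_{\leq m-1}\bm S_{m-1}\bm p_m.
\end{equation}
Step $m$ consists of choosing $C_{\nu_m}$ of the form~\eqref{eq:PI} to stabilize $G^{[m]}$. For $m=1$, the second term in~\eqref{eq:Gm} is absent. Empty determinants are equal to one.

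\subsection{Proof of recursive feasibility and MIMO stability}
The first lemma shows that every step presents the designer with the same kind of plant. The second solves the design problem for all plants of that kind. Recall Schur's formula: for invertible $\bm M$ and scalar $\mu$,
\begin{equation}\label{eq:schur}
\det\begin{pmatrix}\bm M&\bm p\\ \bm q&\mu\end{pmatrix}=(\mu-\bm q\bm M^{-1}\bm p)\det\bm M.
\end{equation}

\begin{lemma}\label{lem:structure}
Under Assumption~\ref{ass}, let $m\in\{0,\ldots,N-1\}$, and suppose that $C_{\nu_k}$ of the form~\eqref{eq:PI} stabilizes $G^{[k]}$ for each $k\leq m$. Then $\bm S_m$ is stable, and $\bm S_m=O(s^2)$ as $s\to0$. If $m<N-1$, then $G^{[m+1]}$ is stable away from the origin, and
\begin{equation}\label{eq:gain}
\lim_{s\to0}s\,G^{[m+1]}(s)=\frac{\det\bm\Lambda_{\leq m+1}}{\det\bm\Lambda_{\leq m}}>0.
\end{equation}
\end{lemma}

\begin{proof}
As $s\to0$, $s\,\bm C_{\leq m}\to-\bm K$ for a positive diagonal matrix $\bm K$, so that
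\begin{equation}\label{eq:origin}
s^2(\bm I-\bm G_{\leq m}\bm C_{\leq m})\to\bm\Lambda_{\leq m}\bm K.
\end{equation}
The limit is invertible by~\eqref{eq:squares}. Hence, $\bm S_m=O(s^2)$ and $s^{-1}\bm C_{\leq m}\bm S_m\to-(\bm\Lambda_{\leq m})^{-1}$. By~\eqref{eq:Gm}, $s\,G^{[m+1]}$ therefore tends to the Schur complement of $\bm\Lambda_{\leq m}$ in $\bm\Lambda_{\leq m+1}$, which gives~\eqref{eq:gain}.

Next, by~\eqref{eq:schur} and~\eqref{eq:Gm}, closing loop $k$ multiplies the determinant of the return difference by a scalar factor:
\[
\frac{\det(\bm I-\bm G_{\leq k}\bm C_{\leq k})}{\det(\bm I-\bm G_{\leq k-1}\bm C_{\leq k-1})}=1-G^{[k]}C_{\nu_k}.
\]
Cramer's rule thus reads
\begin{equation}\label{eq:cramer}
\bm S_m=\operatorname{adj}(\bm I-\bm G_{\leq m}\bm C_{\leq m})\prod_{k=1}^m\big(1-G^{[k]}C_{\nu_k}\big)^{-1}.
\end{equation}
The adjugate is polynomial in the entries of $\bm G_{\leq m}$ and $\bm C_{\leq m}$, and the scalar factors are stable by hypothesis. So $\bm S_m$ is stable away from the origin, and by~\eqref{eq:Gm}, so is $G^{[m+1]}$. Having no pole at the origin, $\bm S_m$ is stable.
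\end{proof}

\begin{lemma}\label{lem:siso}
Let $P$ be stable away from the origin, with $\lim_{s\to0}sP(s)=\kappa\in(0,\infty)$. Given $\PM\in(0,90)$ and $T^F>0$, there exist $K^p,T^I>0$ such that~\eqref{eq:PI} stabilizes $P$ with phase margin $\PM$.
\end{lemma}

\begin{proof}
Put $\tilde P=P/(1+T^Fs)$, $a=K^p$, and $b=K^p/T^I$, so that the loop is $L=-PC=(a+b/s)\tilde P$. By hypothesis, $|\tilde P(s)|\leq M/|s|$ on $\Cp$ for some $M$, and $1/\tilde P(s)=s/\kappa+O(s^2)$ is analytic near $0$.

Let $\phi=\pi\PM/180$. For small $\omega>0$, define real $a$ and $b$ by the crossover condition $L(\jj\omega)=-e^{\jj\phi}$; i.e.,
\[
a-\jj\frac b\omega=-\frac{e^{\jj\phi}}{\tilde P(\jj\omega)}=\frac\omega\kappa(\sin\phi-\jj\cos\phi)+O(\omega^2).
\]
For all small $\omega$, this gives $0<a<\omega/\kappa$ and $0<b<\omega^2/\kappa$. Fix $R>1$ with $M(R^{-1}+R^{-2})<\kappa/10$. Then
\begin{equation}\label{eq:outer}
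|L(s)|<1/10\quad\text{for }s\in\Cp,~|s|\geq R\omega.
\end{equation}
For $s\in\Cp$ with $0<|s|\leq R\omega$, both $s$ and $1/s$ have non-negative real part, so that uniformly in $s$,
\begin{align*}
\operatorname{Re}\frac{1+L(s)}{\tilde P(s)}&=\operatorname{Re}\Big(\frac s\kappa+a+\frac bs\Big)+O(\omega^2)\\
&\geq\frac{\omega\sin\phi}{\kappa}-O(\omega^2)>0
\end{align*}
once $\omega$ is small enough. Thus, $1+L$ has no zero on this half-disc, and it has a pole at $s=0$. Together with~\eqref{eq:outer}, this shows that $(1+L)^{-1}$ is stable.

Finally, $|\tilde P(\jj\eta)|^{-2}=\eta^2/\kappa^2+O(\eta^3)$ is real analytic near $\eta=0$, so it increases on $(0,R\omega]$ for small $\omega$. Since $|a+b/(\jj\eta)|$ decreases, $|L(\jj\eta)|$ is strictly decreasing on that interval. By~\eqref{eq:outer}, $\omega$ is the only crossover frequency.
\end{proof}

\begin{theorem}[cf.\ {\cite[Thm.~5]{SC}}]\label{thm}
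Let Assumption~\ref{ass} hold, and fix any design order $\bm\nu$ and any $\PM\in(0,90)$.
\begin{enumerate}
\item At each step $m\in\{1,\ldots,N-1\}$, whichever stabilizing compensators~\eqref{eq:PI} were chosen before, some $C_{\nu_m}$ of the form~\eqref{eq:PI} stabilizes $G^{[m]}$ with phase margin $\PM$.
\item Whenever each $C_{\nu_m}$ of the form~\eqref{eq:PI} stabilizes $G^{[m]}$, the MIMO closed loop
\[
\hat{\bm y}=(\bm I-\bm G\bm C)^{-1}\bm G^d\hat{\bm d}
\]
is stable, and $\lim_{s\to0}s\hat{\bm y}(s)=\bm0$ for every constant $\bm d$.
\item In the setting of 2), $\lim_{t\to\infty}\bm y(t)=\bm 0$ for Saint Venant pools. For any other pools satisfying Assumption~\ref{ass}, this holds if and only if the open-loop transient $\bm r(t)$ in~\eqref{eq:transient} tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:structure}, the plant $P=G^{[m]}$ meets the hypotheses of Lemma~\ref{lem:siso}, which proves 1).

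Up to a reordering of rows and columns, $\bm S=(\bm I-\bm G\bm C)^{-1}$ is $\bm S_{N-1}$. It is therefore stable, and $O(s^2)$ at the origin. Since $\bm G^d$ is stable away from the origin and $O(1/s)$ there, $\bm S\bm G^d$ is stable and vanishes at $s=0$. As $s\hat{\bm y}=\bm S\bm G^d\bm d$ for constant $\bm d$, this proves 2).

By the final value theorem, zero is now the only possible limit of $\bm y(t)$. Existence of the limit, as stated in 3), follows from Lemma~\ref{lem:limit} in the Appendix.
\end{proof}

The condition on $\bm r$ in 3) is necessary, so it excludes no model in the class for which the conclusion of~\cite[Thm.~5]{SC} holds. The following remarks are not needed for the proof.

\begin{remark}
The closed loop is internally stable, since the argument for $\bm S\bm G^d$ also shows that $\bm S\bm G$, $\bm C\bm S$, and $\bm C\bm S\bm G$ are stable. The compensators of Lemma~\ref{lem:siso} meet the roll-off criterion in~\cite[Sec.~III-B]{SC} as well, since the loop gain decreases until it is below $-20$\,dB and stays below that level. Positive weights on the level errors can be absorbed into~\eqref{eq:pool}, which only rescales the $c_n$, so weighted balancing is also covered.
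\end{remark}

\begin{remark}
The explicit gain in~\cite[Lem.~2]{SC} can be read from~\eqref{eq:squares}. As a Schur complement, $\lim_{s\to0}s\,G^{[m]}$ is the minimum of~\eqref{eq:squares} subject to $z_{\nu_m}=1$, and $z_n=0$ for $n\in\{0,\ldots,N\}\setminus\{\nu_1,\ldots,\nu_m\}$. Let $i<\nu_m<k$ be the nearest indices in the latter set. Then $z_n$ must rise from $0$ to $1$ between $i$ and $\nu_m$, return to $0$ at $k$, and can vanish elsewhere. By the Cauchy--Schwarz inequality, the best increments on each side are proportional to $c_n$, whereby
\[
\lim_{s\to0}s\,G^{[m]}=\frac1{c_{i+1}+\cdots+c_{\nu_m}}+\frac1{c_{\nu_m+1}+\cdots+c_k}.
\]
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For proper pool models whose only unstable pole is the storage integrator, feasibility and stability of the sequential design follow from the sum of squares~\eqref{eq:squares}, the identity~\eqref{eq:cramer}, and one scalar lemma. The channel structure enters only through the inequalities $\det\bm\Lambda_{\leq m}>0$. Parts 1) and 2) of Theorem~\ref{thm} therefore hold for any system~\eqref{eq:mimo} with square $\bm G$ that is stable away from the origin, has at most a simple pole there, and satisfies these inequalities. As in~\cite{SC}, the existence argument uses a low crossover frequency. It does not quantify the achievable bandwidth, and the nonlinear dynamics are not addressed.

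\appendices
\section{Final Values and Saint Venant Transfer Functions}
The wetted area $A$ and flow $Q$ in a pool of length $\ell$ satisfy
\begin{align*}
\partial_tA+\partial_xQ&=0,\\
\partial_tQ+\partial_x(Q^2/A)+(gA/w)\,\partial_xA&=gA(S_{\mathrm{bed}}-S_f),
\end{align*}
where $g$ is gravitational acceleration, $S_{\mathrm{bed}}$ is the bed slope, and the top width $w(A)$ and friction slope $S_f(A,Q)$ are smooth. Linearization about a smooth steady state $(A_0(x),Q_0)$ gives
\begin{equation}\label{eq:linear}
\partial_tv+B(x)\,\partial_xv=E(x)\,v
\end{equation}
for $v=(A-A_0,Q-Q_0)$, with $B$ and $E$ real and smooth. The matrix $B$ has eigenvalues $\lambda_\pm=Q_0/A_0\pm\sqrt{gA_0/w(A_0)}$ and eigenvectors $(1,\lambda_\pm)$. The steady state is \emph{subcritical} if $\lambda_-<0<\lambda_+$ on $[0,\ell]$, which is what allows one flow to be imposed at each end. Let $\Psi(s)$ be the transition matrix with $\hat v(\ell,s)=\Psi(s)\hat v(0,s)$. Solving for the downstream area in terms of the two boundary flows gives
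\begin{equation}\label{eq:GPsi}
\Gin=-\frac{\det\Psi}{w_\ell\Psi_{21}},\qquad\Gout=\frac{\Psi_{11}}{w_\ell\Psi_{21}},
\end{equation}
where $w_\ell=w(A_0(\ell))$. Below, signals that agree almost everywhere are identified.

\begin{lemma}\label{lem:limit}
In the setting of part 2) of Theorem~\ref{thm}, with constant $\bm d$, $\bm y(t)-\bm r(t)\to\bm0$ as $t\to\infty$. For Saint Venant pools satisfying Assumption~\ref{ass}, also $\bm r(t)\to\bm0$.
\end{lemma}

\begin{proof}
Say that a function of $\omega\in\mathbb R$ has a \emph{delay expansion} if, as $|\omega|\to\infty$, it equals
\[
\sum_k\gamma_ke^{-\jj\omega t_k}+O(1/|\omega|),\qquad t_k\in\mathbb R,\quad\sum_k|\gamma_k|<\infty.
\]
Sums and products of such functions have delay expansions.

If $f\in L_2$ has a continuous Fourier transform $\hat f(\jj\omega)$, and $\jj\omega\hat f(\jj\omega)$ has a delay expansion, then $f(t)\to0$. Indeed, $f_0(t)=\sum_{t_k\leq t}\gamma_ke^{-(t-t_k)}$ tends to zero by dominated convergence, and has transform $(1+\jj\omega)^{-1}\sum_k\gamma_ke^{-\jj\omega t_k}$. The transform of $f-f_0$ is continuous and $O(\omega^{-2})$, hence integrable. So $f-f_0$ tends to zero by the Riemann--Lebesgue lemma.

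Both $\hat{\bm y}$ and $\hat{\bm r}$ are stable and $O(1/|s|)$ on $\Cp$, so they lie in the Hardy space $\mathcal H_2$. By the Paley--Wiener theorem, $\bm y$ and $\bm r$ are $L_2$ signals with the continuous Fourier transforms $\hat{\bm y}(\jj\omega)$ and $\hat{\bm r}(\jj\omega)$. Since $\bm S-\bm I=\bm S\bm G\bm C$ and $\bm C=O(1/|s|)$,
\[
s(\hat{\bm y}-\hat{\bm r})=\bm S\bm G\bm C\bm G^d\bm d+\bm\alpha/s+\bm\beta=\bm\beta+O(1/|s|)
\]
for large $s\in\Cp$. This is a delay expansion, which proves the first claim. For the second, by~\eqref{eq:transient}, it suffices to find delay expansions of the functions in~\eqref{eq:GPsi}.

The classical large-parameter diagonalization~\cite[Ch.~6]{CL} provides these; see~\cite{LF} for related high-frequency approximations of canal models. Let $W(x)$ have columns $(1,\lambda_\pm)$. By~\eqref{eq:linear}, $\xi=W^{-1}\hat v$ satisfies $\partial_x\xi=(-sD+F)\xi$, where $D=\operatorname{diag}(1/\lambda_+,1/\lambda_-)$ and $F(x)$ is real and smooth. Let $F_0$ be the diagonal part of $F$. As $\lambda_+\neq\lambda_-$, there is a smooth off-diagonal $X(x)$ with $DX-XD=F-F_0$. For large $|s|$, the substitution $\xi=(I+X/s)\zeta$ yields
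\[
\partial_x\zeta=\big(-sD+F_0+O(1/|s|)\big)\zeta.
\]
For $s=\jj\omega$, the transition matrices of the diagonal system without the remainder are bounded uniformly in $\omega$. Variation of constants and Gr\"onwall's inequality then give
\begin{multline*}
\Psi(\jj\omega)=W(\ell)\operatorname{diag}\big(\rho_+e^{-\jj\omega\tau_+},\rho_-e^{-\jj\omega\tau_-}\big)W(0)^{-1}\\
+O(1/|\omega|),
\end{multline*}
with constants $\rho_\pm>0$ and $\tau_\pm=\int_0^\ell\mathrm dx/\lambda_\pm$. So all entries of $\Psi$ have delay expansions, and $|\det\Psi(\jj\omega)|$ has a positive limit. In particular, for some constants $\gamma_\pm$,
\[
\Psi_{21}(\jj\omega)=\gamma_+e^{-\jj\omega\tau_+}+\gamma_-e^{-\jj\omega\tau_-}+O(1/|\omega|).
\]
Since $\Gin$ is bounded at high frequency,~\eqref{eq:GPsi} shows that $\Psi_{21}$ is bounded away from zero there. As $\tau_+\neq\tau_-$, this forces $|\gamma_+|\neq|\gamma_-|$. A geometric series now gives a delay expansion of $1/\Psi_{21}$, and hence of $\Gin$ and $\Gout$.
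\end{proof}

\end{document}
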